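# The Worst-Case Margin in Robust Strictly Positive Real Synthesis for Polynomial Segments Is Exponentially Small in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract** Call the segment joining two monic $n$-th order Hurwitz polynomials $a(s)$ and $b(s)$ $M$-conditioned if, on the imaginary axis, $b/a$ has modulus in $[1/M,M]$ and phase at most $\pi-1/M$ in absolute value. Such a segment is known to admit a polynomial $c(s)$ for which $c/a$ and $c/b$ are strictly positive real. We study the margin of this design, that is, the least real part of the two ratios divided by their greatest modulus. For $M$ above an absolute constant, the best margin that can be guaranteed for all $M$-conditioned segments is $M^{-\Theta(n)}$. If $c$ is replaced by a filter with $m$ poles, the guaranteed margin is still at most $M^{-\alpha n/(m+1)}$, with an absolute $\alpha>0$. For each such fixed $M$, a number of poles linear in $n$ is necessary and sufficient to guarantee a margin independent of $n$. The loss lies in the gain: a phase margin depending only on $M$ is always attainable with a polynomial.

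**Keywords** Strict Positive Realness, Polynomial Segments, Passivity Margin, Filter Order, Lower Bounds

&nbsp;

Convergence proofs in adaptive identification and stability proofs for nonlinear feedback loops often require a transfer function to be strictly positive real (SPR). When its denominator is uncertain, one numerator, or one rational filter, has to serve the whole family [1,2]. For a segment of polynomials, the existence of such a numerator is now well understood. Quantitative passivity estimates, however, also depend on the size of the real part. This raises the following question:

*If the ratio of two Hurwitz polynomials $a(s)$ and $b(s)$ has bounded gain and stays a fixed distance from the nonpositive real axis, can $c(s)/a(s)$ and $c(s)/b(s)$ be made SPR with a margin that does not depend on the order?*

Yu and Wang [3] showed that a stable segment of sixth-order polynomials has a common SPR numerator. Their construction ends with two perturbations whose sizes are only required to be small enough, so it supplies no uniform margin. The existence theorem was extended to every order in [4,5], and Xiong et al. [6] recently gave a different, formally verified proof. It fails for triangles [7], and for monic interval families it holds exactly up to order nine [8]. Rational filters were studied for convex families in [1], for two polynomials in [9], and for ellipsoids in [10]. To our knowledge, the dependence of the attainable margin on the order has not been determined.

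Here the question is answered in the negative. We construct uniformly conditioned segments for which every common numerator has an exponentially small margin, and we prove that this rate is correct up to the constant in the exponent. Thus no refinement of the designs in [3–6] can give an order-independent margin, even with $o(n)$ additional poles.

Throughout, $H^n$ is the set of real Hurwitz polynomials of order $n$, and $j$ is the imaginary unit. The damping ratio of a root $\zeta$ is $-\mathrm{Re}\,\zeta/|\zeta|$. As in [3], a real rational function $G$ is SPR if its numerator and denominator have the same order, its denominator is Hurwitz, and $\mathrm{Re}\,G(j\omega)>0$ for all real $\omega$.

**Definition 1** Let $M\ge1$. The segment joining monic $a,b\in H^n$ is *$M$-conditioned* if $f=b/a$ satisfies
$$M^{-1}\le |f(j\omega)|\le M,\qquad |\arg f(j\omega)|\le \pi-M^{-1},\qquad \forall\omega\in\mathbb R .$$

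No member of such a segment vanishes on the imaginary axis, so the segment is stable. Conversely, every stable monic segment is $M$-conditioned for some $M$.

**Definition 2** An *$m$-pole filter* for the segment is a real rational function $F=c/d$, with $d$ Hurwitz of order at most $m$, such that $F/a$ and $F/b$ are SPR. For $m=0$ this is a common numerator. The *margin* of $F$ and the *gain ratio* of a function $G$ are
$$\mu(F)=\frac{\min_{p\in\{a,b\}}\inf_\omega \mathrm{Re}\,(F/p)(j\omega)}{\max_{p\in\{a,b\}}\sup_\omega |(F/p)(j\omega)|},\qquad \rho(G)=\frac{\sup_\omega|G(j\omega)|}{\inf_\omega|G(j\omega)|}.$$

Both are unchanged by positive scaling, and $\mu(F)\le1/\rho(F/a)$. The maximum principle and Harnack's inequality give the following standard facts, which apply in particular to SPR functions.

**Property 1** Let $G$ be a ratio of two members of $H^n$, with $\mathrm{Re}\,G(j\omega)\ge0$ for all $\omega$. For $\mathrm{Re}\,s>0$ we have $\mathrm{Re}\,G(s)>0$ and $\inf_\omega|G(j\omega)|\le|G(s)|\le\sup_\omega|G(j\omega)|$. For $\sigma,\sigma'>0$ we have $G(\sigma')\le\max(\sigma/\sigma',\sigma'/\sigma)\,G(\sigma)$.

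Our main result is Theorem 1. Theorem 2 gives the bounds in the opposite direction.

**Theorem 1** There are absolute constants $\alpha>0$, $M_0$ and $n_0$ with the following property. For all $M\ge M_0$, $m\ge0$ and $n\ge n_0(m+1)$, there is an $M$-conditioned segment of order $n$ for which every $m$-pole filter $F$ satisfies
$$\rho(F/a)\ge M^{\alpha n/(m+1)},\qquad\text{and hence}\qquad \mu(F)\le M^{-\alpha n/(m+1)}.$$
All roots of its endpoints have damping ratio at least $1/M$.

**Theorem 2** Every $M$-conditioned segment of order $n\ge1$ has

(i) a common numerator $c$ such that $\mu(c)\ge(64M^5)^{-2n-2}$ and, on the imaginary axis, $\mathrm{Re}(c/p)\ge|c/p|/(32M^5)$ for $p=a,b$;

(ii) a $kn$-pole filter $F$ with $\mu(F)\ge1/(13M^2)$, where $k=\lceil\pi M^{3/2}\ln(10M)\rceil$.

Let $\mu^*(n,m,M)$ be the infimum, over $M$-conditioned segments of order $n$, of the supremum of $\mu(F)$ over their $m$-pole filters.

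**Corollary 1** For all $M\ge M_0$, $n\ge1$ and $m\ge0$,
$$(64M^5)^{-2n-2}\le\mu^*(n,m,M)\le M^{-\alpha n/(m+1)}.$$
In particular, $\ln(1/\mu^*(n,0,M))$ lies between two positive absolute multiples of $n\ln M$. For fixed $M\ge M_0$, guaranteeing a margin bounded away from zero as $n\to\infty$ requires $m=\Omega(n)$, and some $m=O(n)$ suffices.

Theorem 1 rests on Lemmas 1–5. The ratio $b/a$ will be the product of a chain of lead sections, whose gain increases, and a chain of resonances, whose gain decreases at the same rate. The resonances, together with the frequencies where the phase is close to $\pi$, nearly determine the real parts of $c/a$ and $c/b$. The first must follow the increasing gain and the second the decreasing gain, so the gain of $c/a$ cannot stay level.

In Lemmas 1–5, $t$ exceeds a sufficiently large absolute constant, $q=t^8$, and $0<\varepsilon\le1/t$. Constants in $O(\cdot)$ are absolute. We write $X\lesssim Y$ if $X\le t^CY$ for an absolute constant $C$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. In particular, $C$ never depends on $\varepsilon$, on the order, or on an index.

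For $\kappa\ge1$ and $\omega>0$, the phase of the lead section $(1+\kappa s)/(1+s/\kappa)$ at $s=j\omega$ is
$$\phi_\kappa(\omega)=\arctan\frac{\kappa-\kappa^{-1}}{\omega+\omega^{-1}}\ge0 .$$

**Lemma 1** There are $\tau\in[1,2]$ and $y\in[1/2,2]$ such that
$$\Lambda(\omega):=\sum_{i\in\mathbb Z}\big[\phi_t(\omega/q^i)+\phi_\tau(\omega/q^i)\big]\le\frac\pi2-\varepsilon,\qquad\forall\omega>0,$$
with equality at $\omega=yq^i$ for every integer $i$.

**Proof** Since $\Lambda(q\omega)=\Lambda(\omega)$, it suffices to consider $t^{-4}\le\omega\le t^4$. There the terms with $i\ne0$ sum to $O(t^{-3})$, because $\phi_\kappa(\omega)\le\kappa\min(\omega,1/\omega)$. Each $\phi_\kappa$ is a nonincreasing function of $|\ln\omega|$, and
$$\phi_t(1)=\frac\pi2-\frac2t+O(t^{-3}),\qquad \phi_t(2)=\frac\pi2-\frac5{2t}+O(t^{-3}).$$
So for each $\tau\in[1,2]$ the maximum of $\Lambda$ is attained in $[1/2,2]$. This maximum is continuous in $\tau$. It is less than $\pi/2-\varepsilon$ for $\tau=1$ and greater than $\pi/2$ for $\tau=2$. An intermediate $\tau$ gives the result. $\square$

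Fix these $\tau$ and $y$, put $z=\tau t^6$, and define
$$A(s)=\Big(1+\frac st\Big)\Big(1+\frac s\tau\Big)\Big(1+\frac{\varepsilon s}t+\frac{s^2}{t^2}\Big),\qquad B(s)=(1+ts)(1+\tau s)\Big(1+\frac{\varepsilon s}z+\frac{s^2}{z^2}\Big),$$
$$a(s)=\Big(1+\frac s{q^N}\Big)\prod_{i=0}^{N-1}A(s/q^i),\qquad b(s)=(1+s)\prod_{i=0}^{N-1}B(s/q^i),\tag{1}$$
where $N\ge1$. Both polynomials belong to $H^{4N+1}$, and their roots have damping ratio at least $\varepsilon/2$. The leading coefficient of $A$ is $q$ times that of $B$, so $f=b/a$ satisfies $f(0)=f(\infty)=1$. A common scaling makes $a$ and $b$ monic; we suppress it.

Let $\theta(\omega)$ be the continuous phase of $f(j\omega)$ with $\theta(0)=0$. Put $I_k=[t^3q^k,2t^3q^k]$ for $0\le k<N$.

One estimate for products will be used repeatedly. Let $V,W$ be quartics with $V(0)=W(0)=1$ whose roots have moduli in $[1/q,q]$. Let $r$ be the modulus of the ratio of their leading coefficients, so that $r\approx1$. Suppose $|s|=|s'|\in[q^{k-1},q^{k+1}]$. Then $|V(s/q^i)/W(s'/q^i)|$ equals $r(1+O(q^{2-|i-k|}))$ for $i\le k-3$, and $1+O(q^{2-|i-k|})$ for $i\ge k+3$. The errors are summable, whence
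$$\prod_{0\le i<N,\ |i-k|\ge3}\left|\frac{V(s/q^i)}{W(s'/q^i)}\right|\approx r^{k^*},\qquad k^*=\min(\max(k,0),N).\tag{2}$$
At most five factors are omitted. Each of them is $\approx1$ provided its linear factors, normalized to equal $1$ at the origin, have modulus $\gtrsim1$.

**Lemma 2** The polynomials (1) have the following properties.

(a) For all real $\omega$, $\ \varepsilon\lesssim|f(j\omega)|\lesssim1/\varepsilon$ and $|\theta(\omega)|\le\pi-\varepsilon$.

(b) For $0\le i<N$, $\ \pi-\theta(yq^i)\lesssim\varepsilon+q^{-i}+q^{i-N}$.

(c) For $\sigma>0$, $\ a(\sigma)\approx b(\sigma)$. For $\omega\in I_k$, $\ |a(j\omega)|\approx|b(j\omega)|\approx a(\omega)$ and $\pi/3\le|\theta(\omega)|\le2\pi/3$.

**Proof** Apply (2) with $V=B$, $W=A$ and $r=1/q$. The factor $|(1+s)/(1+s/q^N)|\approx q^{k^*}$ cancels $r^{k^*}$ when $\mathrm{Re}\,s\ge0$. At positive $s$, all normalized linear factors have modulus at least $1$. At $s=j\omega$, at most one has modulus below $1/2$, and that one has modulus at least $\varepsilon/2$. This can happen only within a factor $2$ of a resonance $tq^i$ or $zq^i$, and hence not on $I_k$. Together with (2) for $V=W=A$, this proves all the modulus estimates.

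The function $\theta$ is odd. For $\omega>0$ write $\theta=\Lambda_N+\gamma-R$, where $\Lambda_N$ consists of the terms $0\le i<N$ of $\Lambda$, and
$$\gamma(\omega)=\arctan\omega-\arctan\frac{\omega}{q^N},\qquad R(\omega)=\sum_{i=0}^{N-1}\Big[\Theta\Big(\frac\omega{tq^i}\Big)-\Theta\Big(\frac\omega{zq^i}\Big)\Big].$$
Here $\Theta(u)=\arg(1-u^2+j\varepsilon u)$ increases from $0$ to $\pi$. Since $t<z<qt$, the terms of the alternating sum $R$ decrease, so
$$0<R(\omega)\le\Theta(\omega/t)-\Theta\big(\omega/(zq^{N-1})\big)<\pi.$$
Also $0\le\Lambda_N\le\pi/2-\varepsilon$ and $0<\gamma<\pi/2$. Thus $\theta\le\pi-\varepsilon$. On $[1,q^N]$ we have $\gamma\ge\pi/4-1/q\ge1/2$. Outside this interval the displayed bound gives $R\le\pi/2$. Hence $\theta\ge-\pi+1/2$ for $\omega>0$, and (a) follows.

We have $\Theta(u)=O(\varepsilon u)$ for $u\le1/2$ and $\Theta(u)=\pi-O(\varepsilon/u)$ for $u\ge2$. Therefore $R=O(\varepsilon)$ at $yq^i$, and $R=\pi-O(\varepsilon)$ on $I_k$. At $yq^i$, both $\Lambda-\Lambda_N$ and $\pi/2-\gamma$ are $O(t(q^{-i}+q^{i-N}))$, so Lemma 1 gives (b). On $I_k$, both $\Lambda_N$ and $\pi/2-\gamma$ are $O(t^{-2})$. Thus $\theta=-\pi/2+O(1/t)$ there, which finishes (c). $\square$

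**Lemma 3** Let $D>\ell\ge1$ be integers, and take $\varepsilon=q^{-D}$ in (1). Suppose that $c\in H^{4N+1}$ and that $c/a$ and $c/b$ have nonnegative real parts on the imaginary axis. Put $g=c/a$ and $h_i=g(q^i)$. Then, for $D\le k\le N-D$,
$$h_k\lesssim t^{-\ell}\max(h_{k-\ell},h_{k+\ell})+t^{16\ell-2D}h_k.\tag{3}$$
The implied exponent does not depend on $\ell$ or $D$.

**Proof** By Property 1, $0<h_i\le q^{|i-k|}h_k$. The Hurwitz polynomial $c$ has $c(0)>0$, so its coefficients are positive and
$$|c(j\omega)|\le c(|\omega|)=g(|\omega|)\,a(|\omega|).\tag{4}$$
For $p\in\{a,b\}$, the polynomial $\mathrm{Re}[c(j\omega)\overline{p(j\omega)}]$ is nonnegative on $\mathbb R$. It therefore equals $|u_p(\omega)|^2$ for a complex polynomial $u_p$ of degree at most $4N+1$.

Assign $4N+1$ distinct real nodes to each endpoint:
$$a:\quad \pm yq^i,\ \pm tq^i\quad(0\le i<N),\quad yq^N;$$
$$b:\quad \pm yq^i,\ \pm zq^i\quad(0\le i<N),\quad yq^{-1}.$$
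Call the displayed exponent of $q$ the level of the node. We claim that a node $\xi$ of $p$ of level $i$ satisfies
$$|u_p(\xi)|^2\lesssim\delta_i\,h_i\,p(|\xi|)^2,\qquad \delta_i=\min(1,\ \varepsilon+q^{-i}+q^{i-N}).\tag{5}$$
Without the factor $\delta_i$, this follows from (4), Lemma 2(c) and Property 1. That settles the two unpaired nodes, where $\delta_i=1$. At a resonance node we gain a factor $\varepsilon$, since $|p(j\xi)|\le\varepsilon p(|\xi|)$. At $\pm yq^i$, the phases of $c/a$ and $c/b$ lie in $[-\pi/2,\pi/2]$ and differ by $\theta$. Both cosines are then at most $\pi-|\theta|$, and Lemma 2(b) gives (5).

Let $\Pi_p(\omega)=\prod_\xi(1-\omega/\xi)$, the product being over the nodes of $p$, and put
$$r_a=\frac{\tau t}{y^2}\in\Big[\frac t4,\,8t\Big],\qquad r_b=\frac1{\tau ty^2}\in\Big[\frac1{8t},\,\frac4t\Big].$$
Apply (2) to $V=(1-s^2/y^2)(1-s^2/t^2)$ and $W=A$, for which $r=r_a$. Apply it also to $V=(1-s^2/y^2)(1-s^2/z^2)$ and $W=B$, for which $r=r_b$. Distinct moduli of nodes are separated from each other, and from the intervals $I_i$, by factors of at least $2$. The factor of the unpaired node is $\approx$ the unpaired factor in (1). Finally, $|\xi\Pi_p'(\xi)|$ is obtained from $|\Pi_p(\xi)|$ by replacing the vanishing factor by $1$. Hence
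$$|\Pi_p(\omega)|\approx r_p^{\,i}|p(j\omega)|\quad(\omega\in I_i),\qquad |\xi\Pi_p'(\xi)|\approx r_p^{\,i}\,p(|\xi|)\quad(\xi\text{ of level }i).\tag{6}$$

Set $U_p=u_p/\Pi_p$. Let $\omega\in I_k$ and $\omega'\in I_{k'}$, where $k'=k\pm\ell$. Since $U_p$ is proper, its partial fraction expansion gives
$$U_p(\omega)-U_p(\omega')=\sum_\xi\frac{u_p(\xi)}{\xi\Pi_p'(\xi)}\cdot\frac{\xi(\omega'-\omega)}{(\omega-\xi)(\omega'-\xi)}.$$
For a node of level $i$, the last fraction has modulus at most
$$4\min\Big(\frac{|\xi|}{\min(\omega,\omega')},\frac{\max(\omega,\omega')}{|\xi|}\Big)\lesssim q^{\ell-|i-k|}.$$
Since $D\le k\le N-D$, we have $\delta_i\le3\varepsilon q^{|i-k|}$. Consequently
$$\delta_i^{1/2}\le\delta_i^{1/8}\le(3\varepsilon)^{1/8}t^{|i-k|},\qquad h_i^{1/2}\le t^{4|i-k|}h_k^{1/2},\qquad r_p^{\,k-i}\le(8t)^{|i-k|}.$$
There are at most four nodes per level. By (5) and (6),
$$r_p^{\,k}|U_p(\omega)-U_p(\omega')|\lesssim q^\ell\varepsilon^{1/8}h_k^{1/2}\sum_i\Big(\frac8{t^2}\Big)^{|i-k|}\lesssim t^{8\ell-D}h_k^{1/2}.$$

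By (6), $\mathrm{Re}\,(c/p)(j\omega)\approx r_p^{2k}|U_p(\omega)|^2$, and likewise at $\omega'$. By (4), Lemma 2(c) and Property 1, $\mathrm{Re}\,(c/p)(j\omega')\lesssim h_{k'}$. It follows that
$$\mathrm{Re}\,(c/p)(j\omega)\lesssim r_p^{2(k-k')}h_{k'}+t^{16\ell-2D}h_k,\qquad\forall\omega\in I_k.\tag{7}$$
Choose $k'=k+\ell$ for $p=a$, and $k'=k-\ell$ for $p=b$. In both cases $r_p^{2(k-k')}\le(4/t)^{2\ell}\le t^{-\ell}$.

On $I_k$ the phases of $c/a$ and $c/b$ differ by an angle in $[\pi/3,2\pi/3]$, so one of them has absolute value at most $\pi/3$. Also $|c/b|\approx|g|$ there. Thus
$$|g(j\omega)|\lesssim\mathrm{Re}\,(c/a)(j\omega)+\mathrm{Re}\,(c/b)(j\omega),\qquad\forall\omega\in I_k.\tag{8}$$

The function $g^{-1/2}$ is bounded and holomorphic in the right half-plane, with phase in $[-\pi/4,\pi/4]$. Poisson's formula at $\sigma=t^3q^k$ gives
$$g(\sigma)^{-1/2}\ge\frac1{\pi\sqrt2}\int_\sigma^{2\sigma}|g(j\omega)|^{-1/2}\frac{\sigma\,d\omega}{\sigma^2+\omega^2}\ge\frac1{5\pi\sqrt2}\Big(\max_{\omega\in I_k}|g(j\omega)|\Big)^{-1/2}.$$
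Hence $h_k\lesssim\max_{\omega\in I_k}|g(j\omega)|$. Combining this with (7) and (8) yields (3). $\square$

Let the positive integer $C_1$ be an admissible exponent in (3). From now on fix the absolute constants
$$\ell=C_1+2,\qquad D=9\ell,$$
and take $\varepsilon=q^{-D}$.

**Lemma 4** If $N\ge5D$, every $c$ as in Lemma 3 satisfies $\rho(c/a)\ge t^{N/(4\ell)}$.

**Proof** With these constants, (3) gives $h_k\le t^{-2}\max(h_{k-\ell},h_{k+\ell})+h_k/2$. Therefore
$$\max(h_{k-\ell},h_{k+\ell})\ge t\,h_k,\qquad D\le k\le N-D.$$
Start at $k=\lfloor N/2\rfloor$ and move repeatedly to whichever of $k\pm\ell$ has the larger value of $h$. At least $(\lfloor N/2\rfloor-D)/\ell\ge N/(4\ell)$ moves are needed to leave $[D,N-D]$. Each multiplies $h$ by at least $t$. By Property 1, the quotient of any two values of $h$ is at most $\rho(c/a)$. $\square$

By Lemma 2(a), there is an absolute constant $C_2$ such that, for $M=t^{C_2}$, the segment (1) is $(M/2)$-conditioned and $\varepsilon/2\ge1/M$. To handle $m$ poles, we place $m+1$ copies of this segment at widely separated frequencies.

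**Lemma 5** Let $N\ge5D$, $m\ge0$ and $n\ge(m+1)(4N+1)$. For $p\in\{a,b\}$ put
$$p_T(s)=(s+T^{m+1})^{\,n-(m+1)(4N+1)}\prod_{i=0}^m p(s/T^i).$$
For all sufficiently large $T$, the segment joining $a_T$ and $b_T$, scaled to be monic, is $M$-conditioned. Moreover, each of its $m$-pole filters satisfies $\rho(F/a_T)\ge K:=t^{N/(5\ell)}$.

**Proof** We have $b_T/a_T=\prod_i f(s/T^i)$ and $f(0)=f(\infty)=1$. At each frequency, all but at most one of these factors are $1+o(1)$ as $T\to\infty$, uniformly in the frequency. This proves the first assertion.

Suppose the second fails along a sequence $T\to\infty$, for filters $F_T$. Each $F_T$ has at most $m$ poles. After passing to a subsequence, there is a fixed $i\in\{0,\dots,m\}$ such that $F_T$ has no pole in $T^{i-1/2}<|s|<T^{i+1/2}$. Put $G_T(s)=(F_T/a_T)(T^is)$. By Property 1, we may scale $F_T$ so that $1\le|G_T|\le K$ in the right half-plane.

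Write $G_T=c_T/(a\,w_T)$, where $c_T,w_T$ are real polynomials of bounded degree and every root of $w_T$ tends to $0$ or $\infty$. Normalize $w_T$ as a product of factors $s-\zeta$ for the small roots and $1-s/\zeta$ for the large ones. Along a subsequence, $w_T\to s^\nu$ for some $\nu\ge0$. The polynomials $c_T$ are bounded on $[1,2]$, so they converge along a further subsequence.

The limit $G$ of $G_T$ is a real rational function with denominator $s^\nu a(s)$. In the open right half-plane it satisfies
$$1\le|G|\le K,\qquad \mathrm{Re}\,G\ge0,\qquad \mathrm{Re}\,(G/f)\ge0.$$
The upper bound on $|G|$ excludes poles at $0$ and $\infty$. The lower bound excludes zeros in the closed right half-plane and at $\infty$. Thus $G=c/a$ with $c$ as in Lemma 3, and $\rho(c/a)\le K$. This contradicts Lemma 4. $\square$

**Proof of Theorem 1** Take $n_0=25D$, and choose $M_0\ge2$ so that $t=M^{1/C_2}$ is large enough for all $M\ge M_0$. Let $N$ be the largest integer with $(m+1)(4N+1)\le n$. Then $N\ge n/(5(m+1))\ge5D$. Lemma 5 gives the bound with
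$$\alpha=\min\{1/(25\ell C_2),\ 1/n_0\}.$$
Frequency scaling preserves damping ratios, and the added roots are real. $\square$

Theorem 2 requires three more lemmas. The first controls the phase. Its scheme of continuation along the segment and interpolation at contact points follows [6], and the surjectivity argument appears for real polynomials in [8, Proposition 2.6]. Here they are applied to a quadratic inequality that forces a phase margin.

**Lemma 6** Every $M$-conditioned segment has a common numerator $c$ such that $\mathrm{Re}(c/p)\ge|c/p|/(32M^5)$ on the imaginary axis for $p=a,b$.

**Proof** By a form we mean a homogeneous polynomial in $(\cos x,\sin x)$. The map $p\mapsto\hat p(x)=\cos^nx\;p(j\tan x)$ identifies complex polynomials of degree at most $n$ with complex forms of degree $n$. Put $\eta=1/(32M^4)$ and $b_\lambda=(1-\lambda)a+\lambda b$ for $\lambda\in[0,1]$. For $w\in\mathbb C$ define
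$$\Phi_\lambda(x,w)=\mathrm{Re}\big(w\overline{\hat a(x)}\big)\,\mathrm{Re}\big(w\overline{\hat b_\lambda(x)}\big)-\eta|w|^2|\hat a(x)|^2,$$
$$S_\lambda(x)=\{w:\ \Phi_\lambda(x,w)\ge0,\ \mathrm{Re}(w\overline{\hat a(x)})\ge0\}.$$
Let $f_\lambda=\hat b_\lambda/\hat a$, $\theta_\lambda=\arg f_\lambda$ and $\psi=\arg(w/\hat a)$. Then
$$\Phi_\lambda=|w|^2|\hat a|^2\big(|f_\lambda|\cos\psi\cos(\psi-\theta_\lambda)-\eta\big).\tag{9}$$
Since $f_\lambda$ lies between $1$ and $f_1$, we have $|\theta_\lambda|\le|\theta_1|$ and $|f_\lambda|\ge M^{-1}\cos(\theta_1/2)$. Also $\cos(\theta_1/2)\ge1/(\pi M)$. Hence
$$|f_\lambda|\cos^2(\theta_\lambda/2)\ge\pi^{-3}M^{-4}>\eta.$$
The bracket in (9) is a sinusoid in $2\psi$ plus a constant. It is positive at $\psi=\theta_\lambda/2$ and negative at $\psi=\pm\pi/2$. So $S_\lambda(x)$ is a convex sector with nonempty interior, and $\partial\Phi_\lambda/\partial\psi\ne0$ on its boundary rays.

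Let $J$ be the set of $\lambda\in[0,1]$ for which some complex form of degree $n$ lies in the interior of $S_\lambda(x)$ for every $x$. This set is relatively open, and $\hat a$ shows that $0\in J$. To see that $J$ is closed, let $\lambda$ be a limit point of $J$. A limit of normalized forms gives a form $C\not\equiv0$ with $C(x)\in S_\lambda(x)$ for all $x$.

Write $C=Q\,C_0$, where $Q$ is a greatest common divisor of the real forms $\mathrm{Re}\,C$ and $\mathrm{Im}\,C$. Then $C_0$ never vanishes, and $\Phi_\lambda(x,C_0(x))\ge0$ by continuity. By (9), $\mathrm{Re}(C_0/\hat a)$ never vanishes. Hence $C_0$ has the same winding number on $[0,2\pi]$ as $\hat a$, which is $n$ because $a$ is Hurwitz. The winding number of a form is at most its degree, so $Q$ is constant.

Thus $C$ never vanishes, and its real and imaginary parts are coprime. It follows that the real-linear map $E\mapsto\mathrm{Im}(E\overline C)$ on complex forms of degree $n$ has kernel $\mathbb RC$. Its domain has real dimension $2n+2$. It is therefore onto the $(2n+1)$-dimensional space of real forms of degree $2n$.

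Now $\Phi_\lambda(x,C(x))$ is a nonnegative form of degree $4n$. There is a real form $Y$ of degree $2n$ that has the sign of $\partial\Phi_\lambda/\partial\psi$ at each of its zeros. Indeed, if it vanishes identically, that sign is constant, and we take $Y=\pm(\cos^2x+\sin^2x)^n$. Otherwise it has at most $2n$ zeros modulo $\pi$, and we interpolate.

Choose $E$ with $\mathrm{Im}(E\overline C)=Y$. The derivative of $\arg(C+\delta E)$ at $\delta=0$ is $Y/|C|^2$. By (9), the $\delta$-derivative of $\Phi_\lambda(x,C+\delta E)$ at $\delta=0$ is positive at every zero. Compactness now shows that, for small $\delta>0$, the form $C+\delta E$ lies in the interior of $S_\lambda(x)$ for every $x$. So $J$ is closed, and $J=[0,1]$.

Take a complex polynomial that works for $\lambda=1$. Since $S_1(-x)=\overline{S_1(x)}$, the polynomial with conjugate coefficients works too. By convexity, so does their average $c$, which is real. By (9), the cosines of the phases of $c/a$ and $c/b$ are positive and have product greater than $\eta/M$. Each therefore exceeds $1/(32M^5)$. The value at $x=\pi/2$ shows that $c$ has order $n$. $\square$

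The next lemma converts a bound on the phase into a bound on the gain.

**Lemma 7** Let $a,c\in H^n$, and suppose $g=c/a$ satisfies $|\arg g(j\omega)|\le\beta$ for all $\omega$, where $0<\beta<\pi/2$. Then
$$\rho(g)\le\Big(\frac{1+\sin\beta}{1-\sin\beta}\Big)^n.$$

**Proof** We prove the statement with complex coefficients allowed. It is then invariant under Möbius automorphisms of the right half-plane, so it suffices to bound $|g(0)/g(\infty)|$.

For real $\omega$ write $c(j\omega)\overline{a(j\omega)}=X(\omega)+jY(\omega)$, with real polynomials $X,Y$. We have $X>0$ and $|Y|\le X\tan\beta$ on $\mathbb R$. The same inequalities hold for the coefficients of $\omega^{2n}$. For $\zeta$ in the strip $\Sigma=\{|\mathrm{Im}\,\zeta|<\pi/2\}$, put
$$Z_\zeta(\omega)=X(\omega)+j\cot\beta\,\sinh\zeta\;Y(\omega).$$
On $\Sigma$, the function $\sinh$ takes no purely imaginary value of modulus at least $1$. Thus $Z_\zeta$ has degree exactly $2n$ and no real root. The number of its roots in the upper half-plane is therefore constant. It equals $n$, because $Z_0=X$ is real.

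Denote these roots by $\omega_1(\zeta),\dots,\omega_n(\zeta)$ and set, with principal logarithms,
$$L(\zeta)=\frac1n\sum_{i=1}^n\log\frac{\omega_i(\zeta)}j .$$
This symmetric sum is holomorphic by the residue theorem, and it maps $\Sigma$ into $\Sigma$. The hyperbolic metric of $\Sigma$ is $|d\zeta|/\cos(\mathrm{Im}\,\zeta)$. The Schwarz–Pick lemma therefore gives $|L'(\zeta)|\le1$ for real $\zeta$.

Let $\zeta_0>0$ satisfy $\sinh\zeta_0=\tan\beta$. Then $Z_{\pm\zeta_0}=X\pm jY$. The upper roots of $Z_{\zeta_0}$ are the roots of $c(j\omega)$, and those of $Z_{-\zeta_0}$ are the roots of $a(j\omega)$. Hence
$$\ln|g(0)/g(\infty)|=n\,\mathrm{Re}\big[L(\zeta_0)-L(-\zeta_0)\big]\le2n\zeta_0=n\ln\frac{1+\sin\beta}{1-\sin\beta}.\qquad\square$$

The last lemma uses the familiar idea of approximating an irrational multiplier (compare [1]). Here the multiplier is $\sqrt{ab}$, and we use the classical Padé approximant of the square root.

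**Lemma 8** For an $M$-conditioned segment and $k=\lceil\pi M^{3/2}\ln(10M)\rceil$, put
$$c=a\sum_{i=0}^k\binom{2k+1}{2i}b^ia^{k-i},\qquad d=\sum_{i=0}^k\binom{2k+1}{2i+1}b^ia^{k-i}.$$
Then $F=c/d$ is a $kn$-pole filter with $\mu(F)\ge1/(13M^2)$.

**Proof** All roots of $(1+w)^{2k+1}-(1-w)^{2k+1}$ lie on the imaginary axis. Hence $\sum_i\binom{2k+1}{2i+1}X^i$ has only negative roots. Thus $d$ is a positive multiple of a product of $k$ members of the segment, and $d\in H^{kn}$. The order of $c$ is $(k+1)n$.

On the imaginary axis let $w=\sqrt{b/a}$, with $\mathrm{Re}\,w>0$, and let $\chi=(1-w)/(1+w)$. Then $M^{-1/2}\le|w|\le M^{1/2}$ and $\mathrm{Re}\,w\ge|w|/(\pi M)$. Therefore
$$1-|\chi|^2=\frac{4\,\mathrm{Re}\,w}{|1+w|^2}\ge\frac1{\pi M^{3/2}},\qquad |\chi|^{2k+1}\le\frac1{10M}.$$
The binomial theorem gives $F/a=w(1+\Delta)$ and $F/b=w^{-1}(1+\Delta)$, where
$$\Delta=\frac{2\chi^{2k+1}}{1-\chi^{2k+1}},\qquad|\Delta|\le\frac2{9M}.$$
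Both ratios have real part at least $(1/\pi-2/9)M^{-3/2}$ and modulus at most $(11/9)M^{1/2}$. The quotient of these bounds exceeds $1/(13M^2)$. $\square$

**Proof of Theorem 2** Take $c$ from Lemma 6, and let $\cos\beta=1/(32M^5)$. Lemma 7 gives $\rho(c/a)\le(4/\cos^2\beta)^n=(64M^5)^{2n}$. Since $|b/a|\in[1/M,M]$ on the imaginary axis,
$$\mu(c)\ge\frac{\cos\beta}{M^2\rho(c/a)}\ge(64M^5)^{-2n-2}.$$
This proves (i), and Lemma 8 proves (ii). $\square$

**Proof of Corollary 1** The lower bound is Theorem 2(i). For $n\ge n_0(m+1)$, the upper bound is Theorem 1. For smaller $n$, take $a=(s+1)^n$ and $b=(s+M)(s+1)^{n-1}$. Evaluation at $\omega=0$ gives $\mu(F)\le1/M$, which suffices because $\alpha\le1/n_0$. The last assertion follows from the upper bound and Theorem 2(ii). $\square$

**Remark 1** Theorem 1 bounds the gain ratio at a single endpoint, so it also applies to other measures of strictness. If $\mathrm{Re}(F/a)\ge\nu_1>0$ and $\mathrm{Re}(a/F)\ge\nu_2>0$ on the imaginary axis, then $\nu_1\nu_2\le1/\rho(F/a)$. If $\|1-F/a\|_\infty\le1-\delta$ or $\|1-a/F\|_\infty\le1-\delta$, then $\delta\le2/\rho(F/a)$. For common numerators of the segments in Theorem 1 with $m=0$, both $\nu_1\nu_2$ and $\delta$ are therefore exponentially small in $n$.

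**Remark 2** For $n=1$, Lemma 7 is the textbook relation between the gain and the peak phase of a lead compensator. Its constant is best possible for every $n$, as one sees by cascading $n$ lead sections at widely separated frequencies.

**Remark 3** The constants $\alpha$, $M_0$ and $n_0$ have not been optimized. Some lower bound on $M$ is needed, since $M=1$ forces $a=b$. The examples have damping bounded below independently of $n$, but their natural frequencies are spread over a very wide range, at least exponential in $n$ for $m=0$.

**Remark 4** The bounds on $\ln(1/\mu^*)$ agree up to constant factors when $m$ is bounded. They also agree when $m\ge kn$, with $k$ as in Theorem 2(ii), since then $1/(13M^2)\le\mu^*\le1/M$. We do not know whether the exponent $n/(m+1)$ is sharp between these ranges.

**Remark 5** The substitution $s=(z-1)/(z+1)$ preserves orders and boundary values. The margin and gain bounds therefore hold for Schur segments as well, with monicity replaced by the normalization $a(-1)=b(-1)$.
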